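# Exact limits of resilient control for networked switched linear systems under Bernoulli deception attack and DoS attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a discrete-time switched linear system whose switching signal and input are both computed from attacked full-state measurements. Packets are jammed or forged independently over time with known probabilities, and commands reach the plant reliably. Two stabilization problems are solved over all causal controllers. First, the optimal mean square exponential rate is the maximum, over the probability simplex, of a Chernoff-type coefficient of the channel times the square of a weighted stabilizability radius of the modes. Switching alone approaches this rate. When the rate is below one, the ultimate bound under bounded noise does not depend on the attack amplitude. Second, let the DoS probability be below one. Then almost sure convergence, with a prescribed small excursion from small initial states, is achievable if and only if the deception probability is below $\nu/(\nu+1)$. Here $\nu$ is the largest number such that any $\nu$ initial states can be driven to the origin by one common control. In dimension $n$ the critical probability is therefore one of $0,\frac12,\frac23,\dots,\frac n{n+1},1$, and each value occurs.

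## 1 Introduction

In a switched system, the choice of the active subsystem is itself a control action. Stanford and Urbano (1994) showed that state-dependent switching can stabilize matrices for which no open-loop switching signal works. With perfect state information, the best growth rate is the stabilizability radius (Jungers and Mason, 2017; Dettmann et al., 2020). With no information, it is the lower spectral radius.

A network under attack lies between these two cases. A denial-of-service (DoS) attack removes packets, and a deception attack replaces them with false ones. For non-switched plants, packet losses are known to produce critical probabilities (Sinopoli et al., 2004), and malicious losses were treated by Cetinkaya et al. (2017). For false data, the familiar barrier is one half. Fawzi et al. (2014) need fewer than half of the sensors to be attacked, and Chen et al. (2022) filter marginally stable systems when fewer than half of the time steps are corrupted.

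The closest work is Zhao et al. (2024), which considers switched linear systems under both attacks with Bernoulli occurrence. Its sufficient matrix inequalities give practical stability, with an ultimate bound that grows with the attack amplitude. That paper asks how a switching signal can be designed to eliminate the effect of deception. It proposes to turn the input off near the origin and to rely on state-dependent switching there. However, that switching law reads the true state.

This leaves the main question open: how much resilience does switching provide when the switching logic is also deceived? We know of no earlier necessary and sufficient condition. Three contributions are made here.

1) The optimal mean square exponential rate is determined for every switched linear system and every dwell time, in the model of Section 2. The lower bound covers nonlinear and randomized controllers with unlimited memory.

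2) A recursive switching law approaches this rate. When the rate is below one, its ultimate mean square bound is proportional to the squared noise level and is independent of the attack amplitude.

3) The critical deception probability for almost sure stabilization is shown to be $\nu/(\nu+1)$ for an integer index $\nu$ of the plant, or $1$ if $\nu=\infty$. An unstable non-switched plant cannot tolerate probability $1/2$. A switched plant with no stabilizing open-loop signal may tolerate every probability below $n/(n+1)$.

The proofs borrow several ideas. The first controller combines approachability and exponential weights (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006) with ellipsoidal estimation (Schweppe, 1968). The second combines list decoding (Charikar et al., 2017) with zooming (Brockett and Liberzon, 2000). The attacks follow the least favorable contaminations of Huber (1965) and the symmetrization of arbitrarily varying channels (Hughes, 1997).

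Section 2 sets up the model, Section 3 states the results, Section 4 works out three examples, and Section 5 concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\mathbf I$ is the identity matrix. The $l$-th largest eigenvalue of a symmetric matrix $X$ is $\mu_l(X)$. The probability simplex in $\mathbb R^n$ is $\Delta$. Relative entropy is written $D(\cdot\|\cdot)$, with numbers in $[0,1]$ standing for Bernoulli laws. We set $0^0=1$.

## 2 Problem formulation

The plant is
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k)+\omega(k),\qquad x(k)\in\mathbb R^n,\quad \sigma(k)\in\mathcal M. \tag{1}$$
The family $\{(A_p,B_p):p\in\mathcal M\}$ is finite or, more generally, compact. Put $a=\max\{2,\max_p\|A_p\|\}$. The *nominal model* is (1) with $\omega=0$.

Every selected mode must be held for at least $\tau_d\ge1$ steps, so $\tau_d=1$ means no constraint. A finite word of modes is *admissible* if each of its maximal constant runs has length at least $\tau_d$. Concatenations of admissible words are admissible. For $T\ge\tau_d$, let $\Sigma_T$ be the compact set of products $A_{p_{T-1}}\cdots A_{p_0}$ over admissible words.

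Fix $0<\alpha<1$ and $0\le\beta\le1$. The packet $y(k)$ has one of three types, drawn independently of everything generated earlier.

**DoS attack:** With probability $\beta$, nothing arrives and $y(k)=\varnothing$.

**Deception attack:** With probability $\alpha(1-\beta)$, the packet is *forged*: $y(k)=x_a(k)$, where $\|x_a(k)\|\le\gamma$ and $0<\gamma\le\infty$.

**No attack:** With probability $(1-\alpha)(1-\beta)$, the packet is *genuine*: $y(k)=x(k)+v(k)$.

An *attack* is any causal, possibly randomized rule for choosing $x_a$, $\omega$ and $v$, subject to $\|\omega(k)\|,\|v(k)\|\le\delta$. It may use the control law, the states so far and the past commands.

A *controller* computes $(\sigma(k),u(k))$ measurably from $y(0),\dots,y(k)$ and a private random seed, and respects the dwell time. It knows the plant, $\alpha$ and $\beta$. It is not told which packets are forged.

**Remark 1.** For $\delta=0$ and finite $\gamma$, this is the measurement channel of Zhao et al. (2024). The information pattern differs. There, the mode is generated at the plant and reported to the controller. Here, the controller chooses the mode from attacked data and sends it with the input over a reliable link.

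**Definition 1.** Let $\delta=0$. A rate $\lambda>0$ is *achievable* if some controller and some constant $C$ give
$$\mathbb E\|x(k)\|^2\le C\lambda^k\|x(0)\|^2 \tag{2}$$
for all $k$, all $x(0)$ and all attacks. The system is *mean square exponentially stabilizable* if some $\lambda<1$ is achievable.

**Definition 2.** Let $\delta=0$. The system is *almost surely stabilizable* if, for every $\epsilon>0$, there are a controller and a radius $r>0$ such that under every attack:

- $x(k)\to0$ almost surely, for every $x(0)$;
- $\mathrm{Prob}\{\sup_k\|x(k)\|>\epsilon\}\le\epsilon$ whenever $\|x(0)\|\le r$.

The controller in Definition 2 may depend on $\epsilon$. Our aim is to characterize both properties exactly.

## 3 Main results

Both controllers work on blocks $\{jT,\dots,(j+1)T-1\}$, and we write $x_j=x(jT)$. In a block, $R$ is the number of received packets and $g$ is the unobserved number of genuine ones. The *prediction* of a packet is obtained by propagating it to time $(j+1)T$ with the nominal model and the applied commands. Since $a\ge2$,
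$$\text{every genuine prediction is within }2a^T\delta\text{ of }x_{j+1}. \tag{3}$$
All ties are broken by fixed measurable rules.

### 3.1 Optimal mean square rate

The plant enters through the following radius. For $w\in\Delta$, let
$$\rho_T(w)=\max_{\|z_1\|=\dots=\|z_n\|=1}\ \min_{\Phi\in\Sigma_T}\ \prod_{i=1}^n\|\Phi z_i\|^{w_i},\qquad \rho(w)=\lim_{T\to\infty}\rho_T(w)^{1/T}. \tag{4}$$
Applying an optimal word, normalizing the images and applying a second optimal word shows that $\rho_{T+T'}\le\rho_T\rho_{T'}$. The limit therefore exists and equals $\inf_T\rho_T(w)^{1/T}$. It is the best rate at which one switching signal can shrink a weighted geometric mean of $n$ trajectories.

The channel enters through
$$d(q)=\begin{cases}D(q\|1-\alpha),&q\le1-\alpha,\\0,&q>1-\alpha,\end{cases}\qquad J(w)=\min_{q\in\Delta}\sum_{i=1}^n w_i\,d(q_i),\qquad Z(w)=\beta+(1-\beta)e^{-J(w)}. \tag{5}$$
The function $d$ is continuous, convex and nonincreasing, with $d(0)=\ln(1/\alpha)$. An expression $R\,d(\cdot/R)$ is read as $0$ when $R=0$. For an integer $L\ge1$, put
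$$Z_L=\beta+(1-\beta)e^{-d(1/L)}.$$
For $L\le n$, this is the value of $Z$ at $L$ equal weights. It equals $1$ if $\alpha\ge1-1/L$. Otherwise,
$$Z_L=\beta+(1-\beta)\,L\,(1-\alpha)^{1/L}\Big(\frac{\alpha}{L-1}\Big)^{(L-1)/L}.$$

Finally, define
$$\Lambda=\max_{w\in\Delta}Z(w)\,\rho(w)^2,\qquad \Gamma_T=\max_{w\in\Delta,\ f}\ \min_{\Phi\in\Sigma_T}\ Z(w)^T\prod_{i=1}^n\|\Phi f_i\|^{2w_i}, \tag{6}$$
where $f=(f_1,\dots,f_n)$ ranges over orthonormal bases. The maxima exist by upper semicontinuity (Appendix A, Step 3).

***Strategy 1.*** The parameters are $T$, a finite set $\mathcal F$ of admissible words of length $T$, and positive numbers $\theta,\varepsilon,\eta,\kappa$. Set $u\equiv0$ and $P_0=\mathbf I$. In block $j$, perform three steps.

1. *Switching.* Let $f_i$ be orthonormal eigenvectors of $P_j$ with eigenvalues $\mu_i=\mu_i(P_j)$, and let $w_i=\mu_i^\varepsilon/\sum_l\mu_l^\varepsilon$. Apply the word in $\mathcal F$ whose product $\Phi$ minimizes $\prod_i\max\{\|\Phi f_i\|,\theta\}^{w_i}$.

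2. *Prediction.* Put $\bar P=\Phi P_j\Phi^\top+\eta\mu_1\mathbf I$. Multiply each nonzero prediction by $\bar P^{-1/2}$ and normalize it to unit length.

3. *Correction.* Link two of these unit vectors when their distance is at most $4\kappa$. Let $N_1\ge N_2\ge\cdots$ be the numbers of packets in the connected components, padded with zeros. Let $b_l$ be a member of component $l$. Set
$$c_l=e^{-R\,d(N_l/R)},\qquad G=\alpha^R\mathbf I+\sum_{l:N_l>0}c_l\,b_lb_l^\top,\qquad P_{j+1}=\bar P^{1/2}G\bar P^{1/2}.$$

**Theorem 1.** *Consider the model of Section 2.*

*(i) For every $\lambda>\Lambda$, there are parameters for Strategy 1 and a constant $C$, all independent of $\gamma$ and $\delta$, such that*
$$\mathbb E\|x(k)\|^2\le C\lambda^k\|x(0)\|^2+C\delta^2\sum_{t=0}^k\lambda^t \tag{7}$$
*for all $k$, all $x(0)$ and all attacks.*

*(ii) No rate $\lambda<\Lambda$ is achievable, however small $\gamma>0$ is.*

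*(iii) $\Lambda=\lim_{T}\Gamma_T^{1/T}=\inf_{T\ge\tau_d}\big(32n(T+1)^2\Gamma_T\big)^{1/T}$.*

*Hence the system is mean square exponentially stabilizable if and only if $\Lambda<1$. Equivalently, $32n(T+1)^2\Gamma_T<1$ for some $T\ge\tau_d$.*

**Proof.** The proof is given in Appendix A. ∎

**Remark 2.** In (6), the attacker maintains at most $n$ candidate trajectories, and $w$ weighs them. The factor $Z(w)$ is the per-step probability cost of keeping them confused. The factor $\rho(w)^2$ is the best response to that confusion.

**Remark 3.** The matrices $B_p$ do not appear in $\Lambda$. The proof shows that (2) forces $B_{\sigma(k)}u(k)=0$ as long as all received packets could have been forged. Turning the input off near the origin, as proposed by Zhao et al. (2024), is thus necessary for (2). When $\Lambda<1$, the asymptotic bound in (7) is $C\delta^2/(1-\lambda)$, even for unbounded forgeries.

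Let $\check\rho=\lim_T\min_{\Phi\in\Sigma_T}\|\Phi\|^{1/T}$ and $\tilde\rho=\rho(1,0,\dots,0)$. For $\tau_d=1$, these are the lower spectral radius and the stabilizability radius.

**Corollary 1.** *One has $\max\{\tilde\rho^2,Z_n\check\rho^2\}\le\Lambda\le\check\rho^2$. In particular, if $\alpha\ge1-1/n$, no controller achieves a better mean square rate than open-loop switching. For a single mode, $\Lambda$ is the squared spectral radius.*

Deciding whether $\check\rho<1$ is algorithmically impossible in general (Tsitsiklis and Blondel, 1997). By Corollary 1, the search over $T$ in Theorem 1 therefore cannot be replaced by a test that always terminates. Symmetric families do admit a closed form.

**Corollary 2.** *Let $\tau_d=1$, and let the state matrices be $\{AO: O\text{ orthogonal}\}$, where $A$ has singular values $0<s_1\le\dots\le s_n$. Then*
$$\Lambda=\max_{1\le L\le n}Z_L\,(s_1\cdots s_L)^{2/L}.$$

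Both corollaries are proved in Appendix B.

### 3.2 Critical deception probability

Under Definition 2, the input becomes useful again.

**Definition 3.** The *index* $\nu\in\{0,1,\dots,\infty\}$ is the supremum of the integers $L\ge0$ with the following property. For any $L$ initial states, there is one sequence $(\sigma(k),u(k))_{k\ge0}$, respecting the dwell time, under which all $L$ nominal trajectories converge to zero. Put $\alpha^*=\nu/(\nu+1)$, with $\alpha^*=1$ if $\nu=\infty$.

For $B_p=0$ and $\tau_d=1$, the cases $\nu\ge1$ and $\nu=\infty$ are the pointwise and uniform convergence of Stanford and Urbano (1994).

When most packets are forged, the controller cannot identify the state. It can only keep a list of candidates and steer all of them. A huge false candidate must not cause a huge input, and the next lemma ensures this.

**Lemma 1.** *Let $1\le\nu<\infty$. There is $c\ge1$ such that the following holds for all large $T$. For every nonempty set $S$ of at most $\nu$ states, there are an admissible word of length $T$ and inputs with*
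$$\|B_{\sigma(k)}u(k)\|\le c\min_{z\in S}\|z\|$$
*that take every $z\in S$, in the nominal model, to a state of norm at most $\|z\|/4$.*

***Strategy 2.*** Given $r>0$, put $K=2ca^T$, $H=2K^2$, $\delta'=8K^2\delta$, $r_0=\max\{r,\delta'\}$ and $S_0=\emptyset$. In block $j$, perform two steps.

1. *Control.* If $S_j$ contains a point of norm at most $Hr_j$, *steer*: apply Lemma 1 to $S_j$ and set $r_{j+1}=\max\{r_j/2,\delta'\}$. Otherwise *wait*: apply a constant mode with $u=0$ and set $r_{j+1}=Hr_j$.

2. *List update.* Call a prediction *heavy* if more than $R/(\nu+1)$ predictions of the block lie within $2K\delta$ of it. Let $S_{j+1}$ be a maximal set of heavy predictions whose mutual distances exceed $4K\delta$.

The closed balls of radius $2K\delta$ around the points of $S_{j+1}$ are disjoint, so $|S_{j+1}|\le\nu$.

**Theorem 2.** *Let $\beta<1$. The system is almost surely stabilizable if and only if $\alpha<\alpha^*$. More precisely:*

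*(i) Let $\alpha<\alpha^*$. If $\nu<\infty$, then $Z_{\nu+1}<1$; take any $m>0$ with $a^{6m}Z_{\nu+1}<1$. If $\nu=\infty$, take any $m>0$. There are $C$ and $\lambda<1$ such that, for every $r>0$ and every known $\delta\ge0$, a deterministic controller independent of $\gamma$ gives*
$$\mathbb E\|x(k)\|^m\le C\lambda^k\big(r+\|x(0)\|^2/r\big)^m+C\delta^m \tag{8}$$
*for all $k$, all $x(0)$ and all attacks.*

*(ii) Let $\alpha\ge\alpha^*$ and $\delta=0$. For every controller, there are arbitrarily small initial states and attacks under which, with probability at least $1/(\nu+1)$, the state exceeds $\gamma$ in norm or fails to converge to zero.*

*(iii) Always $\alpha^*\in\{0,\frac12,\frac23,\dots,\frac n{n+1},1\}$. For $\tau_d=1$, each value is attained by an $n$-dimensional system with finitely many modes.*

**Proof.** Lemma 1 and Theorem 2 are proved in Appendix C. ∎

**Remark 4.** For a single mode, the input cannot change the difference of two trajectories. A stabilizable pair $(A,B)$ with $A$ not Schur therefore has $\nu=1$ and $\alpha^*=1/2$. Switching does act on differences. It can merge false candidates with the true state without finding out which one is true, and this is how the barrier of one half is passed.

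**Remark 5.** Suppose that the sensor sends $N$ independently attacked copies of each measurement. The proof then applies with $Z_{\nu+1}^N$ in place of $Z_{\nu+1}$, and part (ii) is unchanged. For large $N$, repetition gives (8) with $m=2$ at any fixed $\alpha<\alpha^*$. It never moves $\alpha^*$.

## 4 Examples

The examples use $\tau_d=1$ and $\beta<1$. They are solved analytically, without simulation.

### 4.1 Example 1

The second example of Zhao et al. (2024) has
$$A_1=\begin{bmatrix}-0.35&0.70\\0.92&0.56\end{bmatrix},\qquad A_2=\begin{bmatrix}0.96&0.33\\0.36&-0.34\end{bmatrix}.$$
The product $A_1A_2$ has trace $0.0292$ and determinant $0.373968$, so its spectral radius is below $0.612$. Hence $\Lambda<0.612$ for all attack probabilities, and $\alpha^*=1$. Periodic switching already protects this plant.

### 4.2 Example 2

Let $A_1$ be the rotation by $\pi/4$ and $A_2=\mathrm{diag}(1/2,2)$. This is the example of Stanford and Urbano (1994), in the form used by Jungers and Mason (2017). Both matrices preserve area and $\|A_1\|=1$, so $\check\rho=1$. Any vector can be rotated to within $\pi/8$ of the first axis, where $A_2$ shrinks it by a factor below $0.9$. Hence $\tilde\rho<1$.

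If $\alpha<1/2$, then $Z(w)<1$ except at the two vertices of $\Delta$, where $\rho(w)=\tilde\rho$. Since $\rho(w)\le1$ and the maximum in (6) is attained, $\Lambda<1$. If $\alpha\ge1/2$, Corollary 1 gives $\Lambda=1$. Mean square exponential stabilization is therefore possible exactly when $\alpha<1/2$.

Now let $B_1=B_2=\mathbf I$. Given two states, the input cancels one of them while switching shrinks their difference. Three non-collinear states always span a triangle of the same area. So $\nu=2$, and almost sure stabilization is possible exactly when $\alpha<2/3$.

### 4.3 Example 3

In Corollary 2, take $n=3$ and $(s_1,s_2,s_3)=(0.5,\,0.5,\,4.2)$. Every mode multiplies volume by $1.05$, so no open-loop signal is stabilizing. The condition $\Lambda<1$ becomes $\alpha<2/3$ together with
$$\beta+(1-\beta)\Big(\tfrac{27}{4}\alpha^2(1-\alpha)\Big)^{1/3}<1.05^{-2/3}.$$

| DoS probability $\beta$ | 0 | 0.13 | 0.5 | 0.9 |
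|---|---|---|---|---|
| Critical $\alpha$ for Definition 1 (rounded) | 0.541 | 0.532 | 0.486 | 0.249 |

For small $\beta$, mean square exponential stability is attainable although most received packets are forged. Since $\mathcal F$ is finite, finitely many modes suffice for each subcritical $\alpha$.

## 5 Conclusion

Two exact limits have been obtained for switched linear systems controlled through a measurement channel with Bernoulli deception and DoS attacks. The optimal mean square exponential rate is $\max_wZ(w)\rho(w)^2$. The critical deception probability for almost sure stabilization is $\nu/(\nu+1)$. For mean square convergence without the uniform bound (2), inputs can help, and (8) with $m=2$ is only a sufficient condition. The exact threshold for that property is left open, as are partial state measurements and attacks on the command link.

## Appendix A. Proof of Theorem 1

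Four standard facts are used.

- **(F1)** For $X,Y\succ0$ and $\varepsilon>0$, $\operatorname{tr}\big[(X^{1/2}YX^{1/2})^\varepsilon\big]\le\sum_l\mu_l(X)^\varepsilon\mu_l(Y)^\varepsilon$ (Horn and Johnson, 1991, Theorem 3.3.14).
- **(F2)** If $X,Y\succeq0$ and $\operatorname{rank}Y\le l-1$, then $\mu_l(X+Y)\le\|X\|$ (Weyl's inequality).
- **(F3)** If $w\in\Delta$ and the numbers $\ln h_i$ lie in an interval of length $W$, then $(\sum_iw_ih_i^\varepsilon)^{1/\varepsilon}\le e^{\varepsilon W^2/8}\prod_ih_i^{w_i}$ (Hoeffding, 1963).
- **(F4)** If $g\sim\mathrm{Bin}(R,1-\alpha)$, then $\mathrm{Prob}\{g\le qR\}\le e^{-R\,d(q)}$ (Chernoff's bound). Summing over the $R+1$ values of $g$ gives $\mathbb E\,e^{R\,d(g/R)}\le R+1$.

Put $\Lambda_T=(32n(T+1)^2\Gamma_T)^{1/T}$. Step 1 proves (7) for every $\lambda>\Lambda_T$, and Step 2 proves (ii). Together they give $\Lambda\le\Lambda_T$ for all $T$. Step 3 shows that $\limsup_T\Lambda_T\le\Lambda$. Then (iii) and (i) follow.

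### Step 1: Performance of Strategy 1

*Parameters.* Fix $\lambda>\Lambda_T$ and put $\Gamma=\lambda^T/(32n(T+1)^2)$, so that $\Gamma>\Gamma_T$. For each pair $(w,f)$, some $\Phi\in\Sigma_T$ and some $\theta\in(0,1)$ satisfy
$$Z(w)^T\prod_i\max\{\|\Phi f_i\|,\theta\}^{2w_i}<\Gamma. \tag{9}$$
The left side is continuous in $(w,f)$, and these pairs form a compact set. A finite set $\mathcal F$ of words and a single $\theta$ therefore serve all pairs. In particular, the word applied by Strategy 1 satisfies (9).

Put $h_0=\theta^2\alpha^T$ and $W=\ln(a^{2T}/h_0)$. Choose $\varepsilon\in(0,1]$, $\eta>0$ and $\kappa$ with
$$e^{\varepsilon W^2/8}\le2,\qquad n\eta^\varepsilon\le(2^\varepsilon-1)h_0^\varepsilon,\qquad \kappa=\frac{\alpha^{T/2}}{4T}.$$

*Lyapunov function.* Let $\Psi(P)=(\operatorname{tr}P^\varepsilon)^{1/\varepsilon}$ and
$$V_j=\Psi(P_j)\,x_j^\top P_j^{-1}x_j .$$
The condition number of $\bar P$ is at most $\chi=1+a^{2T}/\eta$. Since $\alpha^R\le c_l\le1$, the eigenvalues of $G$ lie in $[\alpha^T,T+1]$. Hence
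$$\|x_j\|^2\le V_j\le C_1\|x_j\|^2,\qquad C_1=n^{1/\varepsilon}\chi\,(T+1)\,\alpha^{-T}. \tag{10}$$

*The factor $\Psi$.* The sequence $c_l$ is nonincreasing. Removing the first $l-1$ rank-one terms from $G$ and applying (F2) gives $\mu_l(G)\le(T+1)c_l$.

Next, $\Phi P_j\Phi^\top=\sum_i\mu_i(\Phi f_i)(\Phi f_i)^\top$. Let $\pi(i)$ be the position of $\mu_i\|\Phi f_i\|^2$ when these $n$ numbers are sorted decreasingly. The same argument gives
$$\mu_{\pi(i)}(\bar P)\le n\mu_i\|\Phi f_i\|^2+\eta\mu_1.$$
Put $h_i=\max\{\|\Phi f_i\|,\theta\}^2c_{\pi(i)}\in[h_0,a^{2T}]$. By (F1), the subadditivity of $t\mapsto t^\varepsilon$ and the choice of $\eta$,
$$\frac{\operatorname{tr}P_{j+1}^\varepsilon}{\operatorname{tr}P_j^\varepsilon}\le\big(n(T+1)\big)^\varepsilon\Big(\sum_iw_ih_i^\varepsilon+n\eta^\varepsilon\Big)\le\big(2n(T+1)\big)^\varepsilon\sum_iw_ih_i^\varepsilon .$$
Since $\sum_iN_{\pi(i)}\le R$ and $d$ is nonincreasing, (5) gives $\prod_ic_{\pi(i)}^{w_i}\le e^{-RJ(w)}$. Combining this with (F3) and (9), we obtain, whatever the packets contain,
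$$\Psi(P_{j+1})\le4n(T+1)\,\Gamma\,Z(w)^{-T}e^{-RJ(w)}\,\Psi(P_j). \tag{11}$$

*The quadratic factor.* There are two cases.

**Case 1:** $\|x_{j+1}\|\le2a^T\chi^{1/2}\delta/\kappa$. By (10), $V_{j+1}\le C_2\delta^2$ for a constant $C_2$.

**Case 2:** $\|x_{j+1}\|>2a^T\chi^{1/2}\delta/\kappa$. Put $\zeta=\bar P^{-1/2}x_{j+1}\ne0$ and $\hat\zeta=\zeta/\|\zeta\|$. Every vector $e$ with $\|e\|\le2a^T\delta$ then satisfies
$$\|\bar P^{-1/2}e\|\le\kappa\|\zeta\|. \tag{12}$$
Apply (12) to $e=x_{j+1}-\Phi x_j$. Since $\bar P\succeq\Phi P_j\Phi^\top$ and $\kappa\le1/4$,
$$\|\zeta\|^2\le(1-\kappa)^{-2}\|\bar P^{-1/2}\Phi x_j\|^2\le2\,x_j^\top P_j^{-1}x_j. \tag{13}$$

We claim that
$$\hat\zeta^\top G^{-1}\hat\zeta\le4e^{R\,d(g/R)}. \tag{14}$$
If $g=0$, this follows from $G\succeq\alpha^R\mathbf I$. Let $g\ge1$. By (3) and (12), each genuine packet produces a unit vector within $2\kappa$ of $\hat\zeta$. All these vectors lie in one component $l$, so $N_l\ge g$. A component contains at most $T$ packets, so
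$$\|b_l-\hat\zeta\|\le4\kappa(T-1)+2\kappa\le\alpha^{T/2}.$$
From $G\succeq c_lb_lb_l^\top$ and $G\succeq\alpha^T\mathbf I$ we get
$$\|G^{-1/2}\hat\zeta\|\le c_l^{-1/2}+1\le2c_l^{-1/2}.$$
As $c_l^{-1}\le e^{R\,d(g/R)}$, this proves (14).

*Expectation.* We have $x_{j+1}^\top P_{j+1}^{-1}x_{j+1}=\zeta^\top G^{-1}\zeta$. By (11), (13) and (14), in both cases
$$V_{j+1}\le32n(T+1)\,\Gamma\,Z(w)^{-T}e^{-RJ(w)}e^{R\,d(g/R)}\,V_j+C_2\delta^2 .$$
Condition on the history before the block. Then $w$ and $V_j$ are fixed, $R\sim\mathrm{Bin}(T,1-\beta)$, and given $R$ we have $g\sim\mathrm{Bin}(R,1-\alpha)$. Using (F4) and $\mathbb E\,e^{-RJ(w)}=Z(w)^T$,
$$\mathbb EV_{j+1}\le\lambda^T\,\mathbb EV_j+C_2\delta^2 .$$
Iterate this inequality, apply (10), and use $\|x(k)\|\le a^T(\|x_j\|+\delta)$ inside block $j$. This gives (7).

### Step 2: No smaller rate is achievable

Let $\delta=0$, and suppose that a controller satisfies (2). Fix $w\in\Delta$ and $k\ge1$. Choose unit vectors $z_i$ attaining $\rho_{k+\tau_d}(w)$, a vector $q$ attaining $J(w)$, and $s>0$ with $sa^k\le\gamma$. Let $\Phi(t)$ be the product of the state matrices applied before time $t$.

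*A reference experiment.* Put $b=(1-\beta)e^{-J(w)}/Z(w)$. At times $t<k$, draw independent labels from the law
$$Q(\varnothing)=1-b,\qquad Q(l)=bq_l\quad(l=1,\dots,n).$$
Feed the controller $\varnothing$ for the label $\varnothing$, and $s\Phi(t)z_l$ for the label $l$. All these packets have norm at most $\gamma$.

In this experiment, $B_{\sigma(t)}u(t)=0$ almost surely for $t<k$. To see this, run the real system from $x(0)=0$, and let the attacker send $s\Phi(t)z_l$ with $l$ uniformly random. Every label sequence of positive $Q^k$-probability then occurs with positive probability, with no genuine packet and independently of the seed. By (2), the state stays at zero almost surely, so the input term vanishes along that sequence.

*The attacks.* For each $i$, define a law $p_i$ on $\{1,\dots,n\}$. If $q_i\ge1-\alpha$, put $p_i=q$. Otherwise put
$$p_i(i)=1-\alpha,\qquad p_i(l)=\frac{\alpha q_l}{1-q_i}\quad(l\ne i).$$
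In both cases $p_i(i)\ge1-\alpha$ and $D(q\|p_i)=d(q_i)$.

Start the real system at $x(0)=sz_i$, and give genuine packets the label $i$. In a forged slot, the attacker draws $l$ with probability $\big(p_i(l)-(1-\alpha)\mathbf 1_{l=i}\big)/\alpha$ and sends $s\Phi(t)z_l$. The labels are then independent with law
$$Q_i(\varnothing)=\beta,\qquad Q_i(l)=(1-\beta)p_i(l).$$
The chain rule for relative entropy and the choice of $b$ give
$$\sum_iw_iD(Q\|Q_i)=D(b\|1-\beta)+bJ(w)=-\ln Z(w). \tag{15}$$

*Change of measure.* Consider a label sequence of positive $Q^k$-probability. By induction on $t$, the real system reproduces the reference experiment: the input term vanishes, so $x(t)=s\Phi(t)z_i$, and genuine packets agree with their label. Hence (2) gives
$$C\lambda^k\ge\mathbb E_Q\Big[\frac{Q_i^k}{Q^k}\,\|\Phi(k)z_i\|^2\Big],$$
where the expectation also covers the seed. Take logarithms, apply Jensen's inequality, and average over the indices with $w_i>0$. By (15),
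$$\ln(C\lambda^k)\ge k\ln Z(w)+2\,\mathbb E_Q\ln\prod_i\|\Phi(k)z_i\|^{w_i}.$$
Holding the last mode for $\tau_d$ more steps makes the applied word admissible. The product is therefore at least $a^{-\tau_d}\rho_{k+\tau_d}(w)$, and
$$C\lambda^k\ge a^{-2\tau_d}Z(w)^k\rho(w)^{2(k+\tau_d)}.$$
Letting $k\to\infty$ gives $\lambda\ge Z(w)\rho(w)^2$ for every $w$. This proves (ii).

### Step 3: Passage to the limit

The function $\prod_i\|\Phi z_i\|^{w_i}$ is the decreasing limit, as $\theta\downarrow0$, of the continuous functions $\prod_i\max\{\|\Phi z_i\|,\theta\}^{w_i}$. It is therefore upper semicontinuous in $(w,z)$. Infima, and maxima over a compact set, preserve this property. So $\rho_T$ and $\rho$ are upper semicontinuous.

Put $\Gamma_T'=\max_wZ(w)^T\rho_T(w)^2\ge\Gamma_T$. This sequence is submultiplicative, so $(\Gamma'_T)^{1/T}$ converges. Along $T=2^l\tau_d$, the upper semicontinuous functions $Z\rho_T^{2/T}$ decrease to $Z\rho^2$ on the compact set $\Delta$. Their maxima therefore decrease to $\Lambda$. Thus $(\Gamma_T')^{1/T}\to\Lambda$, and $\limsup_T\Lambda_T\le\Lambda$. ∎

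## Appendix B. Proofs of Corollaries 1 and 2

**Corollary 1.** The upper bound follows from $Z\le1$ and $\rho(w)\le\check\rho$. Taking $w=(1,0,\dots,0)$ gives $\Lambda\ge\tilde\rho^2$.

Taking $q$ uniform in (5) gives $Z(w)\ge Z_n$, so $\Lambda\ge Z_n\max_w\rho(w)^2$. Now apply Theorem 1(i) with $\beta=1$ and $\delta=0$. Then $Z\equiv1$ and no packet arrives, so Strategy 1 is a single open-loop signal. Hence $\check\rho\le\max_w\rho(w)$.

Finally, $Z_n=1$ when $\alpha\ge1-1/n$. For a single mode, both $\tilde\rho$ and $\check\rho$ equal the spectral radius. ∎

**Corollary 2.** By symmetry, assume that $w_1\ge\dots\ge w_n$, and put $w_{n+1}=0$. Each mode multiplies $L$-dimensional volumes by at least $s_1\cdots s_L$. For orthonormal $f$ and $\Phi\in\Sigma_T$, Hadamard's inequality gives
$$\prod_{i\le L}\|\Phi f_i\|\ge(s_1\cdots s_L)^T.$$
Raise this to the power $w_L-w_{L+1}$ and multiply over $L$. The result is $\prod_i\|\Phi f_i\|^{w_i}\ge\prod_is_i^{Tw_i}$. Equality holds if, at every step, $O$ aligns the current orthogonal frame with the right singular vectors of $A$.

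Thus $\Gamma_T^{1/T}$ is the maximum of $Z(w)\prod_is_i^{2w_i}$ over ordered $w$. Since $J$ is concave, the logarithm of this function is convex. The maximum is therefore attained at a vertex of the ordered simplex, that is, at $L$ equal weights for some $L$. Theorem 1(iii) completes the proof. ∎

## Appendix C. Proofs of Lemma 1 and Theorem 2

### Proof of Lemma 1

Take a $\nu$-tuple of states whose largest norm is $1$. By Definition 3, some finite control segment with an admissible word brings all its norms below $1/2$. The same segment works on a neighborhood of the tuple, so by compactness finitely many segments serve all such tuples.

Scale the inputs and concatenate these segments. This gives constants $c_0\ge1$ and $\vartheta<1$ such that every $\nu$-tuple of largest norm $M$ has a common control with
$$\|B_{\sigma(k)}u(k)\|\le c_0M,\qquad\text{all norms at time }k\text{ at most }c_0\vartheta^kM.$$

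Let $z_0$ be a point of $S$ of least norm. Put $e=z_0/\|z_0\|$, or $e=0$ if $z_0=0$. Let $f_1,\dots,f_l$ be an orthonormal basis of $\operatorname{span}(S-z_0)$, so $l\le\nu-1$. Take the above control for $(e,e+f_1,\dots,e+f_l)$, padded by repetition; here $M\le2$. Subtracting trajectories shows that its transition matrix satisfies $\|\Phi(k)f_i\|\le4c_0\vartheta^k$.

Keep the modes and multiply the inputs by $\|z_0\|$. The input term is then at most $2c_0\|z_0\|$, and the trajectory from $z_0$ has norm at most $2c_0\vartheta^k\|z_0\|$. The trajectory from $z\in S$ differs from it by $\Phi(k)(z-z_0)$, where $\|z-z_0\|\le2\|z\|$. Its norm is therefore at most $c\vartheta^k\|z\|$, with $c=(2+8\sqrt\nu)c_0$.

Apply this control for $T-\tau_d$ steps, then hold the last mode for $\tau_d$ steps with $u=0$. The word is admissible, and $ca^{\tau_d}\vartheta^{T-\tau_d}\le1/4$ for large $T$. ∎

### Proof of Theorem 2(i)

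If $\nu\ge n+1$, apply Definition 3 to the origin and the $n$ coordinate vectors. Subtracting trajectories gives $\Phi(k)\to0$, so some admissible word has a product of norm below one. Repeating this word with $u=0$ shows that $\nu=\infty$ and gives (8) for every $m$.

Now let $\nu<\infty$. Then $1\le\nu\le n$ and $1/(\nu+1)<1-\alpha$, so $Z_{\nu+1}<1$. Use Strategy 2 and define
$$V_j=\max\{r_j,\ \|x_j\|^2/r_j\}\ge\|x_j\|.$$
Note that $K\ge4$, $r_j\ge\delta'$ and $r_j/2\le r_{j+1}\le Hr_j$. For $jT\le k\le(j+1)T$,
$$\|x(k)\|\le a^T(\|x_j\|+cHr_j+\delta)\le K\big(\|x_j\|+(H+1)r_j\big). \tag{16}$$
Consequently, whatever the packets contain,
$$V_{j+1}\le2K^2(H+2)^2V_j\le18K^6V_j .$$

Call a block *good* if $g>R/(\nu+1)$. By (F4), a block fails to be good with probability at most
$$\mathbb E\,e^{-R\,d(1/(\nu+1))}=Z_{\nu+1}^T.$$
Suppose that block $j-1$ is good. By (3), its genuine predictions lie within $K\delta$ of $x_j$, so they are heavy. By maximality, some $z\in S_j$ satisfies $\|z-x_j\|\le5K\delta$.

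**Case 1: The controller steers.** Lemma 1 gives
$$\|x_{j+1}\|\le\tfrac14\|z\|+a^T(5K+1)\delta\le\tfrac14\|x_j\|+4K^2\delta\le\max\{\tfrac12\|x_j\|,\delta'\}.$$
Since $r_{j+1}=\max\{r_j/2,\delta'\}$, it follows that $V_{j+1}\le\max\{V_j/2,\delta'\}$.

**Case 2: The controller waits.** Then $\|z\|>Hr_j$, so $\|x_j\|\ge(H-1)r_j$. Hence
$$r_{j+1}=Hr_j\le\frac{H}{(H-1)^2}\,\frac{\|x_j\|^2}{r_j}\le\frac{V_j}2 .$$
Also $\|x_{j+1}\|\le a^T(\|x_j\|+\delta)\le K\|x_j\|$, so $\|x_{j+1}\|^2/r_{j+1}\le K^2V_j/H=V_j/2$.

We have shown that, along every sample path,
$$V_{j+1}\le\xi_jV_j+\delta', \tag{17}$$
where $\xi_j=1/2$ if $j\ge1$ and block $j-1$ is good, and $\xi_j=18K^6$ otherwise. The variables $\xi_1,\xi_2,\dots$ depend only on packet types in distinct blocks, so they are independent and identically distributed. For large $T$,
$$\mathbb E\,\xi_1^m\le2^{-m}+\big(18(2c)^6\big)^m\big(a^{6m}Z_{\nu+1}\big)^T<1 .$$
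Unroll (17). Use Minkowski's inequality if $m\ge1$, and the subadditivity of $t\mapsto t^m$ otherwise. This gives
$$\mathbb EV_j^m\le C\,(\mathbb E\xi_1^m)^j\,V_0^m+C\delta^m.$$
Finally, $V_0\le r+\|x(0)\|^2/r+\delta'$, and (16) gives $\|x(k)\|\le K(H+2)V_j$. This proves (8).

For $\delta=0$, summing (8) over $k$ shows that $x(k)\to0$ almost surely. If $\|x(0)\|\le r$, Markov's inequality gives
$$\mathrm{Prob}\{\sup_k\|x(k)\|>\epsilon\}\le\frac{C}{1-\lambda}\Big(\frac{2r}\epsilon\Big)^m.$$
This is at most $\epsilon$ for small $r$, so Definition 2 holds.

### Proof of Theorem 2(ii)

Here $\nu<\infty$. Choose states $z_0,\dots,z_\nu$ that no common control drives to zero. By scaling, they may be taken arbitrarily small. Let $x^l(k)$ be the nominal trajectory from $z_l$ under the commands actually issued.

In a reference experiment, feed the controller $\varnothing$ with probability $\beta$, and otherwise $x^l(k)$ with $l$ uniform on $\{0,\dots,\nu\}$, independently over time. Let $t^*\le\infty$ be the first time at which some $\|x^l(k)\|$ exceeds $\gamma$. Define
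$$F_i=\{t^*<\infty,\ \|x^i(t^*)\|>\gamma\}\cup\{t^*=\infty,\ x^i(k)\not\to0\}.$$
By the choice of the $z_l$, these events cover the sample space. Some $F_i$ therefore has probability at least $1/(\nu+1)$.

Start the real system at this $z_i$, so that $x(k)=x^i(k)$. In a forged slot before $t^*$, the attacker sends $x^l(k)$ with probability $1/((\nu+1)\alpha)$ for each $l\ne i$, and $x^i(k)$ with the remaining probability. This is possible because $\alpha\ge\nu/(\nu+1)$. From time $t^*$ on, it sends $0$.

This attack respects the bound $\gamma$. Before $t^*$, each received label is uniform, so the trajectories up to time $t^*$ have the same law as in the reference experiment. Hence $F_i$ has the same probability in the real system, which proves (ii). Taking $\epsilon<\min\{\gamma,1/(\nu+1)\}$ shows that Definition 2 fails.

### Proof of Theorem 2(iii)

The proof of (i) showed that $\nu\in\{0,\dots,n,\infty\}$. A Schur mode gives $\nu=\infty$. The single mode $(2\mathbf I,0)$ gives $\nu=0$.

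For $0\le L\le n-1$, let $A$ be diagonal, with its first $L$ entries equal to $1/2$ and the others equal to $2^{L+1}$. Take the modes $(AO,\mathbf I)$, where $O$ ranges over a finite $2^{-L-3}$-net of the orthogonal group.

Any subspace of dimension at most $L$ can be rotated into the first $L$ coordinates. Some mode therefore has norm at most $\frac12+\frac14$ on it. Given $L+1$ states, the input sends one of them to zero, while switching contracts the span of their differences at every step. Thus $\nu\ge L+1$.

On the other hand, every mode multiplies $(L+1)$-dimensional volumes by at least $2^{-L}2^{L+1}=2$, and the input only translates. Hence $L+2$ affinely independent states cannot all converge to zero. So $\nu=L+1$, which covers the values $1,\dots,n$. ∎
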